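\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\setlist{nolistsep}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\sgn}{sgn}

\title{\bfseries\sffamily Totally Asynchronous Resource Allocation\\
via Dual Consensus Projections}
\author{Claude}
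\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex resource allocation with a conic coupling constraint on an undirected network whose agents have no common clock.
The dual consensus alternating direction method of multipliers (ADMM) solves this problem in synchronized rounds, but we show that its standard asynchronous form can diverge for every choice of its parameters.
We obtain two alternative methods by sharing the duality gap among the agents through one additional scalar per link.
Under the assumptions made on the problem in the synchronous case, their entire primal and dual sequences converge to a solution, for every order of updates and with no bound on the delays.
The first method reaches a tolerance $\eta$ on all links after $O(R^2/\eta^2)$ local updates in the whole network, where $R$ is the initial distance to a solution and the constant depends on neither the schedule nor the graph.
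The second needs at most one proximal evaluation per step and two bits per message.
\end{abstract}

\section{Introduction}

Most decentralized optimization methods proceed in rounds, and in each round every agent hears from all of its neighbors.
Rounds can be emulated on a network with unpredictable timing \cite{Awerbuch}, but then one slow processor or link holds up all the others.
It is therefore desirable to let each agent act on whichever message arrives next.

A method is called \emph{totally asynchronous} if it converges in this regime with no bound on the delays, no bound on the relative speeds of the agents, and no statistical model for either \cite[Ch.~6]{BT}.
Guarantees of this kind usually rest on a contraction in a maximum norm, which a general convex problem does not provide.
We show that for resource allocation convexity is enough.

\subsection*{Problem description}

The agents are the nodes $\mc N=\{1,\dots,N\}$, $N\ge2$, of a graph $\mc G=(\mc N,\mc E)$.
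Their task is to solve
\begin{equation}\label{P}\tag{$\mc P$}
  \underset{x}{\text{minimize}}\quad F(x)\eqdef\sum_{i\in\mc N}f_i(x_i)
  \qquad\text{subject to}\quad \sum_{i\in\mc N}(A_ix_i-b_i)\in\mc K .
\end{equation}
Agent $i$ knows $f_i:\R^{n_i}\to\R\cup\{+\infty\}$, $A_i\in\R^{m\times n_i}$, $b_i\in\R^m$, the set $\mc K\subseteq\R^m$, and its own links.
The following assumption, which is that of Banjac, Rey, Goulart and Lygeros \cite{BRGL}, is in force throughout.

\begin{assumption}\label{ass:problem}~
\begin{enumerate}[label=(\roman*)]
  \item Every $f_i$ is a proper closed convex function.
  \item The set $\mc K$ is a nonempty closed convex cone.
  \item Both \eqref{P} and its dual have solutions, with a common optimal value $F^\star\in\R$.
  \item The graph $\mc G$ is undirected and connected.
\end{enumerate}
\end{assumption}

Each link $\{i,j\}$ carries a \emph{token}, that is, a message which its two endpoints pass back and forth.
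An agent handles its tokens one at a time and never waits for a particular neighbor.
Our only assumption on communication is the following.

\begin{assumption}\label{ass:time}
Every token addressed to an agent is delivered, handled, and sent back after a finite time.
\end{assumption}

These times may be chosen by an adversary and may grow without bound.
Channels that lose, duplicate or reorder messages are also covered, provided that a message which is resent indefinitely eventually arrives: the endpoints number their messages, repeat the latest one, and ignore old numbers.

We call the handling of the token of $\{i,j\}$ by agent $i$ an \emph{event} of type $(i,j)$.
Events that overlap in time involve different agents and different tokens, and hence disjoint variables.
We may therefore treat them as sequential, and we number them $k=0,1,\dots$ in order of completion.
The sequence of their types is the \emph{schedule}.
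Every $(i,j)\in\mc E$ occurs in it infinitely often, so it splits into consecutive \emph{epochs}, each being a shortest block that contains all types.
The number of events in an epoch need not be bounded.

\subsection*{Related work}

Dual consensus ADMM was introduced for $\mc K=\{0\}$ in \cite{CHW} and extended to general cones in \cite{BRGL}.
The main result of the latter paper \cite[Props.~1--2]{BRGL} concerns two synchronous methods.
It states that, under Assumption~\ref{ass:problem} and for all positive parameters, the dual iterates converge to a dual solution and all limit points of the primal iterates solve \eqref{P}.
It gives no rate, and it does not assert that such limit points exist.
Later work has treated time-varying graphs \cite{AH,KA}, and has obtained convergent iterates with $o(1/k)$ residuals for monotone inclusions over networks \cite{NNT}.
These methods also proceed in rounds.

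Asynchronous versions of ADMM converge when the active agents or links are drawn at random \cite{IBCH,Chang,BCST}.
Unbounded delays are handled in \cite{HY}, with random block selection and step sizes that depend on the delays.
Projective splitting \cite{CE} admits deterministic schedules and arbitrary proximal parameters, but it assumes bounded delays and computes inner products over all blocks.
Among totally asynchronous methods, that of \cite{HH} relies on diagonal dominance, and those of \cite{WLMJ} converge to fixed points that are in general only approximate solutions.
The closest guarantee known to us is that of cutting-plane consensus \cite{BNA}, which tolerates arbitrary timing and even directed graphs.
When applied to resource allocation, however, it makes every agent keep a variable for every other agent, so its messages grow with $N$.
As for short messages, the quantized ADMM of \cite{Du} reaches a neighborhood of the optimum, and the single-bit method of \cite{DP} assumes a feasible initial allocation and connectivity over bounded time windows.

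We strengthen the result of \cite{BRGL} without adding to Assumption~\ref{ass:problem}.
Synchronous rounds are replaced by Assumption~\ref{ass:time}, the whole primal sequence converges, and for one of our two methods we give rates that are uniform over all schedules.
To our knowledge, these are the first totally asynchronous methods that solve \eqref{P} exactly in this generality, with no global information and with messages whose size is independent of $N$.
A change of algorithm is needed, since we show that asynchronous ADMM does not have this property.

Several of our tools are borrowed.
Writing optimality as primal feasibility, dual feasibility and a nonpositive gap is classical, and underlies solvers such as \cite{SCS}.
Convergence of projections applied in an unrestricted order is known from \cite{AC,EKN,Bauschke}.
We count updates as in the perceptron bound \cite{Novikoff}, and our messages use a zooming quantizer in the spirit of \cite{CBZ}.
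Our contribution is the link-wise splitting of the gap, together with token, proximal and quantized steps that are all (relaxed) projections in one fixed norm.

\subsection*{Notation}

All spaces are Euclidean, and $A^*$ is the adjoint of $A$.
For a proper closed convex function $f$ we write $f^*$ for its conjugate, $\epi f$ for its epigraph, and $\prox_f^\rho(x)$ for the minimizer of $f+\frac\rho2\norm{\cdot-x}^2$.
The symbols $\mc I_{\mc C}$, $\dist_{\mc C}$ and $\Pi_{\mc C}$ stand for the indicator function of, distance to, and projection onto a closed convex set $\mc C$.
The polar of $\mc K$ is $\mc K^\circ$.
A function is called polyhedral or semialgebraic if its epigraph is.
Each link $\{i,j\}$ contributes both $(i,j)$ and $(j,i)$ to $\mc E$.
The neighbors of $i$ form the set $\mc N_i$, and $d_i\eqdef\abs{\mc N_i}$.

\section{Dual consensus projections}

The Lagrange dual of \eqref{P} is \cite[\S2]{BRGL}
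\begin{equation}\label{D}\tag{$\mc D$}
  \underset{y}{\text{maximize}}\quad-\sum_{i\in\mc N}\psi_i(y),
  \qquad
  \psi_i(y)\eqdef f_i^*(-A_i^*y)+\ip{y}{b_i}+\mc I_{\mc K^\circ}(y).
\end{equation}
Under Assumption~\ref{ass:problem}, a pair $(x,y)$ is a primal-dual solution if and only if
\begin{equation}\label{eq:gap}
  \sum_{i\in\mc N}(A_ix_i-b_i)\in\mc K
  \qquad\text{and}\qquad
  \sum_{i\in\mc N}\big(f_i(x_i)+\psi_i(y)\big)\le0 .
\end{equation}
The second condition has the same form as the first, so the duality gap can be treated as one more resource.

We give agent $i$ a price $y_i\in\R^m$ and, for each neighbor $j$, a transfer $p_{ij}\in\R^m$ of the original resources and a transfer $\tau_{ij}\in\R$ of the gap.
Its state is $z_i\eqdef\big(x_i,y_i,(p_{ij},\tau_{ij})_{j\in\mc N_i}\big)$.
Let $\mc C_i$ be the closed convex set of states that satisfy
\begin{equation}\label{eq:Ci}
  A_ix_i-b_i-\sum_{j\in\mc N_i}p_{ij}\in\mc K,
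  \qquad
  f_i(x_i)+\psi_i(y_i)\le\sum_{j\in\mc N_i}\tau_{ij}.
\end{equation}
The part of the state that concerns neighbor $j$ is the subvector
\[
  w_{ij}=w_{ij}(z_i)\eqdef(y_i,p_{ij},\tau_{ij})\in\R^{2m+1}.
\]
Two neighbors agree when $w_{ji}=Jw_{ij}$, where $J(y,p,\tau)\eqdef(y,-p,-\tau)$.

The token of $\{i,j\}$ holds a third copy of these quantities.
Agent $i$ reads it as $\xi_{ij}$, and agent $j$ reads it as $\xi_{ji}=J\xi_{ij}$.
We regard it as a variable in its own right.
Since it does not change in transit, it is never out of date.
Let $z$ collect all states and tokens, and define
\begin{equation}\label{eq:Z}
  \mc Z_{ij}\eqdef\{z\mid z_i\in\mc C_i,\ w_{ij}=\xi_{ij}\},
  \qquad
  \mc Z\eqdef\bigcap_{(i,j)\in\mc E}\mc Z_{ij}.
\end{equation}
By Lemma~\ref{lem:Z}, the set $\mc Z$ is nonempty and each of its points yields a primal-dual solution.
An agent holding a token has every variable needed to project onto the corresponding set $\mc Z_{ij}$.
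The two variants below exploit this in different ways.

\subsection{Aggregate variant}

Fix $\rho>0$ and use the norm given by
\begin{equation}\label{eq:norm}
  \norm z^2\eqdef\sum_{i\in\mc N}\norm{z_i}^2+\rho\sum_{\{i,j\}}\norm{\xi_{ij}}^2,
\end{equation}
in which each link is counted once.
Steps~\ref{st:z} and~\ref{st:xi} of Alg.~\ref{alg:agg} compute the projection onto $\mc Z_{ij}$ in this norm, and we call their execution an \emph{update}.
The subproblem has exactly one solution, because its objective is strongly convex and $\mc C_i$ is nonempty, closed and convex.

\begin{algorithm}[t]
\caption{Aggregate dual consensus projections for \eqref{P}.}\label{alg:agg}
\begin{algorithmic}[1]
  \State \textbf{given} $\rho>0$, tolerance $\eta\ge0$, states $z_i\in\mc C_i$, and a token of arbitrary value at one end of each link
  \For{each event, in which agent $i$ handles the token of $\{i,j\}$}
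    \If{$\norm{w_{ij}(z_i)-\xi_{ij}}>\eta$}
      \State $z_i\gets\argmin\limits_{z_i'\in\mc C_i}\big\{\norm{z_i'-z_i}^2+\rho\norm{w_{ij}(z_i')-\xi_{ij}}^2\big\}$\label{st:z}
      \State $\xi_{ij}\gets w_{ij}(z_i)$\label{st:xi}
    \EndIf
    \State Send $\xi_{ji}=J\xi_{ij}$ to agent $j$
  \EndFor
\end{algorithmic}
\end{algorithm}

A superscript $k$ denotes the value after $k$ events.
Our main result is proved in Appendix~\ref{app:agg}.

\begin{proposition}\label{prop:agg}
Run Alg.~\ref{alg:agg} with $\eta=0$, any $\rho>0$, and any schedule allowed by Assumption~\ref{ass:time}.
\begin{enumerate}[label=(\roman*)]
  \item The sequence $x^k$ converges to a minimizer $x^\star$ of \eqref{P}, all sequences $y_i^k$ converge to one maximizer $y^\star$ of \eqref{D}, and $F(x^k)\to F^\star$.
  \item There is a sequence $\eps_n\to0$, independent of the schedule, such that
  \[
    \norm{x^k-x^\star}^2+\sum_{i\in\mc N}\norm{y_i^k-y^\star}^2\le\eps_n^2
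  \]
  whenever the first $k$ events contain $n\ge1$ complete epochs.
  \item If $\mc K$ and all $f_i$ are semialgebraic, one can take $\eps_n=O(n^{-\kappa})$ for some $\kappa>0$.
  If they are polyhedral, one can take $\eps_n=O(q^n)$ for some $q\in(0,1)$.
\end{enumerate}
\end{proposition}

The solution that is reached may depend on the schedule, and the constants in (iii) depend on the problem.
With a positive tolerance we obtain explicit constants for every convex problem, as shown in Appendix~\ref{app:work}.

\begin{proposition}\label{prop:work}
Let $\eta>0$ and $R\eqdef\dist_{\mc Z}(z^0)$.
For every schedule allowed by Assumption~\ref{ass:time}, the total number of updates made by all agents in Alg.~\ref{alg:agg} is at most
\[
  U\eqdef\big\lfloor(1+1/\rho)R^2/\eta^2\big\rfloor,
\]
and none occurs after the first $U$ epochs.
The final iterate satisfies $\norm{y_i-y_j}\le2\eta$ on every link, and
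\begin{gather*}
  \dist_{\mc K}\Big(\sum_{i\in\mc N}(A_ix_i-b_i)\Big)\le\abs{\mc E}\,\eta,\\
  -\abs{\mc E}\,\norm{\bar y}\,\eta\;\le\;F(x)-F^\star\;\le\;\eta\sum_{(i,j)\in\mc E}\sqrt{1+\norm{\bar p_{ij}}^2},
\end{gather*}
where $\bar y$ and $\bar p_{ij}$ are the price and the resource transfers at any point of $\mc Z$.
\end{proposition}

The network enters $U$ only through $R$.
If the agents start within a bounded distance of their parts of a point of $\mc Z$, and likewise the tokens, then $R^2=O(\abs{\mc E})$.
The average number of updates per link is then $O(1/\eta^2)$, however large the network is.
For comparison, a synchronous method whose residual has Euclidean norm $O(R/k)$, with $R$ measured in its own metric, certifies the tolerance on every link after $O(NR/\eta)$ local solves.
Our bound has the smaller order when $\eta\gg R/N$.

\subsection{Decomposed variant}

The subproblem in Alg.~\ref{alg:agg} involves both $f_i$ and $f_i^*$, so it is harder than those in \cite{BRGL}.
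We now break it into elementary steps.
Append $u_i\in\R^{n_i}$, $t_i\in\R^m$ and $\alpha_i,\beta_i\in\R$ to the state of agent $i$.
Then \eqref{eq:Ci} holds if and only if these variables can be chosen so that
\begin{gather}
  u_i=-A_i^*y_i,\quad
  t_i=A_ix_i-b_i-\sum_{j\in\mc N_i}p_{ij},\quad
  \alpha_i+\beta_i+\ip{y_i}{b_i}=\sum_{j\in\mc N_i}\tau_{ij},\label{eq:aff}\\
  (t_i,y_i)\in\mc K\times\mc K^\circ,\qquad
  (x_i,\alpha_i)\in\epi f_i,\qquad
  (u_i,\beta_i)\in\epi f_i^*.\label{eq:sets}
\end{gather}
Alg.~\ref{alg:dec} treats these four conditions separately, and it enforces $w_{ij}=\xi_{ij}$ one coordinate at a time.

\begin{algorithm}[t]
\caption{Decomposed dual consensus projections for \eqref{P}.}\label{alg:dec}
\begin{algorithmic}[1]
  \State \textbf{given} arbitrary states, $\lambda_i,\lambda_i'>0$, tokens $\xi_{ij}=0$, and mesh sizes $h_{ij,s}=1$
  \Loop\ (agent $i$ performs any one of the following steps)
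    \State (a) Project the state onto the affine set \eqref{eq:aff}
    \State (b) $(t_i,y_i)\gets(\Pi_{\mc K}(t_i),\Pi_{\mc K^\circ}(y_i))$
    \State (c) \textsc{Epi}$(f_i,x_i,\alpha_i,\lambda_i)$
    \State (d) \textsc{Epi}$(f_i^*,u_i,\beta_i,\lambda_i')$
    \State (e) \textsc{Link}$(i,j)$ for a link whose token it holds
  \EndLoop
  \Procedure{Epi}{$\varphi,a,\gamma,\lambda$}
    \State $\hat a\gets\prox_\varphi^{1/\lambda}(a)$,\quad $r\gets\norm{a-\hat a}$,\quad $e\gets\varphi(\hat a)-\gamma$,\quad $\nu\gets\sqrt{r^2+\lambda^2}$
    \State \textbf{if} $e>\nu$ \textbf{then} $\lambda\gets2\lambda$
    \State \textbf{else if} $r^2+\lambda e<\nu^2/4$ \textbf{then} $\lambda\gets\lambda/2$
    \State \textbf{else} $(a,\gamma)\gets(a,\gamma)-\nu^{-2}(r^2+\lambda e)\,(a-\hat a,-\lambda)$
  \EndProcedure
  \Procedure{Link}{$i,j$}
    \State Take the next $s\in\{1,\dots,2m+1\}$ in the cyclic order kept for $(i,j)$
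    \State $\mu\gets[w_{ij}-\xi_{ij}]_s$,\quad $h\gets h_{ij,s}$
    \State \textbf{if} $\abs\mu>8h$ \textbf{then} $h_{ij,s}\gets2h$
    \State \textbf{else if} $\abs\mu<2h$ \textbf{then} $h_{ij,s}\gets h/2$
    \State \textbf{else} $[w_{ij}]_s\gets[w_{ij}]_s-h\sgn\mu$,\quad $[\xi_{ij}]_s\gets[\xi_{ij}]_s+h\sgn\mu$
    \State Pass the token to $j$ by sending the outcome: double, halve, $+$, or $-$
  \EndProcedure
\end{algorithmic}
\end{algorithm}

Step (a) solves a linear system with a fixed matrix.
Steps (c) and (d) each need one proximal point of $f_i$ and the value of $f_i$ there.
Indeed, for $\varphi=f_i^*$ and $\hat x=\prox_{f_i}^{\lambda}(a/\lambda)$, Moreau's identity gives
\[
  \hat a=a-\lambda\hat x,\qquad f_i^*(\hat a)=\ip{\hat a}{\hat x}-f_i(\hat x).
\]
In step (e) the value of the token is never transmitted.
Both endpoints store it, along with the mesh sizes and coordinate counters of both directions, and the receiver repeats the change made by the sender.
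A message over a reliable channel therefore consists of two bits.

In the next result, proved in Appendix~\ref{app:dec}, the index $k$ counts the steps of all agents.

\begin{proposition}\label{prop:dec}
Suppose that Assumption~\ref{ass:time} holds and that every agent performs each of steps (a)--(d) of Alg.~\ref{alg:dec} infinitely often, in any order.
Then $x^k$ converges to a minimizer of \eqref{P}, and all sequences $y_i^k$ converge to one maximizer of \eqref{D}.
\end{proposition}

\begin{remark}
We do not claim that these methods are faster when the network is synchronous and high accuracy is required.
Accelerated methods then need $O(1/\eta)$ rounds, whereas Prop.~\ref{prop:work} gives $O(1/\eta^2)$ epochs.
We prove a linear rate only for polyhedral problems, and no rate for Alg.~\ref{alg:dec}.
Finally, Assumption~\ref{ass:time} excludes links that fail permanently without their endpoints noticing.
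\end{remark}

\section{Analytical example}

We now show that ADMM cannot take the place of the methods above.
In its asynchronous form \cite{IBCH,BCST}, applied to \eqref{D}, agent $i$ stores a vector $\zeta_{ij}$ for each neighbor and sets
\[
  y_i=\argmin_y\Big\{\psi_i(y)-\sum_{j\in\mc N_i}\ip{\zeta_{ij}}{y}+\rho d_i\norm y^2\Big\}.
\]
In one iteration, both directions of every active link are updated simultaneously by
\begin{equation}\label{eq:admm}
  \zeta_{ij}\gets(1-\theta)\zeta_{ij}+\theta\,(4\rho y_j-\zeta_{ji}),
\end{equation}
where $\theta\in(0,1)$ is a relaxation parameter.
If $\theta=1/2$ and all links are always active, this is \cite[Alg.~1]{BRGL} written in the variables
$\zeta_{ij}^k=\rho(y_i^k+y_j^k)-\rho\sum_{l=0}^k(y_i^l-y_j^l)$.

Consider a star with center $1$ and leaves $2,3,4$.
Let $m=n_i=1$, $A_i=1$, $b_i=0$, $\mc K=\{0\}$, and
\[
  f_2=0,\qquad f_1=f_3=f_4=\mc I_{\{0\}}.
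\]
Assumption~\ref{ass:problem} holds, and the only primal-dual solution is $(x,y)=(0,0)$.
Take the periodic schedule that activates the links $\{1,3\}$ and $\{1,4\}$ for $T$ iterations, and then the link $\{1,2\}$ for $T$ iterations.

\begin{proposition}\label{prop:admm}
For every $\rho>0$ and $\theta\in(0,1)$ there is a $T$ for which the iterates $y_3$ generated by \eqref{eq:admm} are unbounded, for all initial values $\zeta$ outside a hyperplane.
\end{proposition}

The proof is in Appendix~\ref{app:admm}.
No message is delayed or lost in this example, so the divergence is caused by the order of updates alone.
The problem is polyhedral, and hence Alg.~\ref{alg:agg} converges linearly on it, at a rate per epoch that does not depend on $T$.

\section{Conclusion}

Treating the duality gap as a shared resource turns \eqref{P} into a convex feasibility problem whose constraints each involve one agent and one token.
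This leads to two decentralized methods whose primal and dual iterates converge under total asynchrony, on the whole class of problems covered by the convergence theorem for synchronous dual consensus ADMM.
The first has complexity bounds that hold for all schedules, and the second uses only proximal steps and two-bit messages.
We leave open whether an accelerated rate per epoch can be attained without making any agent wait for its neighbors.

\appendix

\section{Unrestricted projections}

Let $\mc S_1,\dots,\mc S_L$ be closed convex sets in a Euclidean space with nonempty intersection $\mc S$, and fix $c\in(0,1]$.
A step from $z$ to $z^+$ is \emph{active for} $\mc S_\ell$ if
\begin{subequations}\label{eq:active}
\begin{align}
  \norm{z^+-v}^2+\norm{z^+-z}^2&\le\norm{z-v}^2\qquad\text{for all }v\in\mc S_\ell,\label{eq:fejer}\\
  \norm{z^+-z}&\ge c\,\dist_{\mc S_\ell}(z).\label{eq:long}
\end{align}
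\end{subequations}
Inequality \eqref{eq:fejer} holds whenever $z^+=z+\vartheta(\Pi_{\mc H}(z)-z)$ with $\vartheta\in[0,1]$ and a closed convex set $\mc H\supseteq\mc S_\ell$.
Indeed, the squared distance to $v$ then falls by at least $\vartheta(2-\vartheta)\dist_{\mc H}^2(z)\ge\norm{z^+-z}^2$.
In particular, the projection onto $\mc S_\ell$ is active for $\mc S_\ell$, even when it has length zero.

The next lemma adapts known results \cite{AC,EKN,Bauschke} to such steps.
Its proof uses the regularity of all subfamilies of the sets, an idea taken from \cite{Bauschke}; see also \cite{GT}.

\begin{lemma}\label{lem:proj}
Suppose that each step of a sequence $z^k$ either is active for some $\mc S_\ell$ or leaves the point unchanged.
\begin{enumerate}[label=(\roman*)]
  \item Suppose the steps split into infinitely many consecutive finite blocks, each containing an active step for every set.
  Then $z^k\to z^\star\in\mc S$, and $\norm{z^k-z^\star}\le\eps_n$ after $n\ge1$ blocks, where $\eps_n\to0$ depends only on the sets, $c$ and $z^0$.
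  One can take $\eps_n=O(n^{-\kappa})$ with $\kappa>0$ for semialgebraic sets, and $\eps_n=O(q^n)$ with $q<1$ for polyhedra.
  \item In any case $z^k$ converges, and its limit lies in every set for which infinitely many steps are active.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $R=\dist_{\mc S}(z^0)$.
By \eqref{eq:fejer}, the sequence stays in the closed ball $\mc B$ of radius $R$ around $\Pi_{\mc S}(z^0)$.
For nonempty $I\subseteq\{1,\dots,L\}$ let $\mc S_I=\bigcap_{\ell\in I}\mc S_\ell$, and define
\[
  \omega(\sigma)\eqdef\sup\Big\{\dist_{\mc S_I}(z)\ \Big|\ z\in\mc B,\ I\ne\emptyset,\ \max_{\ell\in I}\dist_{\mc S_\ell}(z)\le\sigma\Big\}.
\]
This function is nondecreasing and bounded by $R$.
It tends to $0$ as $\sigma\to0$.
Otherwise, for some $I$, there would be points of $\mc B$ that approach every $\mc S_\ell$, $\ell\in I$, while staying away from $\mc S_I$, although their limit points lie in $\mc S_I$.
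Consequently the functions
\[
  \Omega_0\eqdef0,\qquad\Omega_{l+1}(\sigma)\eqdef\omega\big(2\Omega_l(\sigma)+\sigma/c\big)
\]
are also nondecreasing and tend to $0$ with $\sigma$.

Consider a block that starts at $z$ and whose longest step has length $\sigma$.
Renumber the sets in the order of their first active steps in this block, breaking ties arbitrarily.
Let $v_l$ be the projection of $z$ onto $\mc S_1\cap\dots\cap\mc S_l$, with $v_0=z$, and let $\delta_l=\norm{z-v_l}$.
Let $z'$ be the point from which the first active step for $\mc S_{l+1}$ is taken.
Every earlier step of the block that moves the point is active for one of $\mc S_1,\dots,\mc S_l$.
Hence $\norm{z'-v_l}\le\delta_l$ by \eqref{eq:fejer}, and so $\norm{z'-z}\le2\delta_l$, however many such steps there are.
Now \eqref{eq:long} gives
\[
  \dist_{\mc S_{l+1}}(z)\le2\delta_l+\sigma/c.
\]
The distances from $z$ to $\mc S_1,\dots,\mc S_l$ are at most $\delta_l$, so $\delta_{l+1}\le\omega(2\delta_l+\sigma/c)$.
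By induction, $\dist_{\mc S}(z)\le\Omega_L(\sigma)$.

Let $\Delta_n$ be the distance to $\mc S$ after $n$ blocks, and let $\sigma_n$ be the length of the longest step in the next block.
The last bound and \eqref{eq:fejer} yield
\begin{equation}\label{eq:rec}
  \Delta_n\le\Omega_L(\sigma_n),\qquad\Delta_{n+1}^2\le\Delta_n^2-\sigma_n^2.
\end{equation}
One of $\sigma_0,\dots,\sigma_{n-1}$ is thus at most $R/\sqrt n$.
Since $\Delta_n$ is nonincreasing, $\Delta_n\le\Omega_L(R/\sqrt n)\to0$.
By \eqref{eq:fejer}, all iterates after the $n$th block lie within $\Delta_n$ of a single point of $\mc S$.
The sequence therefore converges to some $z^\star\in\mc S$, and these iterates satisfy
\[
  \norm{z^k-z^\star}\le2\Delta_n\le2\Omega_L(R/\sqrt n).
\]

For the rates we use two standard error bounds.
The {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{BCR} states that continuous semialgebraic functions $g_1,g_2$ on a compact semialgebraic set, with $g_2^{-1}(0)\subseteq g_1^{-1}(0)$, satisfy $\abs{g_1}\le H\abs{g_2}^\chi$ for some $H>0$ and $\chi\in(0,1]$.
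For semialgebraic sets we apply it on $\mc B$ to $g_1=\dist_{\mc S_I}$ and $g_2=\max_{\ell\in I}\dist_{\mc S_\ell}$, and take the smallest exponent over all $I$.
This gives $\omega(\sigma)=O(\sigma^\chi)$ and $\Omega_L(\sigma)=O(\sigma^{\chi^L})$ as $\sigma\to0$, so $\kappa=\chi^L/2$ works.
For polyhedra, Hoffman's bound \cite{Hoffman} gives the same inequality with $\chi=1$.
Then $\Omega_L(\sigma)\le H'\sigma$ for some $H'>1$, and \eqref{eq:rec} gives $\Delta_{n+1}^2\le(1-1/H'^2)\Delta_n^2$.

(ii) Let $I$ index the sets with infinitely many active steps.
If $I$ is empty, the sequence is eventually constant.
Otherwise a tail of the sequence satisfies the hypothesis of (i) for the family $(\mc S_\ell)_{\ell\in I}$.
\end{proof}

\section{Supporting results}

\begin{lemma}\label{lem:Z}
The set $\mc Z$ in \eqref{eq:Z} is nonempty.
At each of its points the prices $y_i$ have a common value $y$, the transfers satisfy $p_{ji}=-p_{ij}$ and $\tau_{ji}=-\tau_{ij}$, and $(x,y)$ is a primal-dual solution.
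\end{lemma}

\begin{proof}
At a point of $\mc Z$ we have $w_{ji}=\xi_{ji}=J\xi_{ij}=Jw_{ij}$ on every link.
So the transfers are antisymmetric, and the prices coincide because $\mc G$ is connected.
Since $\mc K$ is closed under addition, summing \eqref{eq:Ci} over $i$ gives \eqref{eq:gap}.

Conversely, take a primal-dual solution $(x,y)$ and put $t=\frac1N\sum_i(A_ix_i-b_i)\in\mc K$.
The vectors
\[
  g_i\eqdef\big(A_ix_i-b_i-t,\ f_i(x_i)+\psi_i(y)\big)\in\R^{m+1}
\]
sum to zero, because there is no duality gap.
Choose a rooted spanning tree.
If $j$ is the parent of $i$, let $(p_{ij},\tau_{ij})=-(p_{ji},\tau_{ji})$ be the sum of the $g_l$ over the subtree rooted at $i$.
Set all other transfers to zero.
Then $\sum_{j\in\mc N_i}(p_{ij},\tau_{ij})=g_i$ for every $i$, so \eqref{eq:Ci} holds with $y_i=y$.
Setting $\xi_{ij}=w_{ij}$ gives a point of $\mc Z$.
\end{proof}

We say that a call of \textsc{Epi} or \textsc{Link} \emph{moves} if it takes the last of its three branches.

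\begin{lemma}\label{lem:epi}
Let $\varphi$ be proper, closed and convex.
\begin{enumerate}[label=(\roman*)]
  \item A call of \textsc{Epi} that moves is active for $\epi\varphi$, with $c=1/6$.
  \item Consider infinitely many successive calls, each using the value of $\lambda$ left by the previous one.
  If their arguments $(a^k,\gamma^k)$ converge to a point $(\bar a,\bar\gamma)\notin\epi\varphi$, then infinitely many of them move.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $(a-\hat a)/\lambda$ is a subgradient of $\varphi$ at $\hat a$, the epigraph lies in the halfspace
\begin{equation}\label{eq:half}
  \big\{(a',\gamma')\ \big|\ \ip{a-\hat a}{a'-\hat a}-\lambda(\gamma'-\varphi(\hat a))\le0\big\}.
\end{equation}
Its normal vector $(a-\hat a,-\lambda)$ has length $\nu$, and the left-hand side equals $r^2+\lambda e$ at $(a,\gamma)$.
In a call that moves we have $r^2+\lambda e\ge\nu^2/4$ and $e\le\nu$.
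The step is therefore the projection onto \eqref{eq:half}, and its length is at least $\nu/4$.
The point $(\hat a,\max\{\gamma,\varphi(\hat a)\})\in\epi\varphi$ is within $\sqrt2\,\nu$ of $(a,\gamma)$.
As $4\sqrt2<6$, both conditions in \eqref{eq:active} hold.

(ii) Let $M_\lambda(a)\eqdef\min_{a'}\{\varphi(a')+\frac1{2\lambda}\norm{a'-a}^2\}=\varphi(\hat a)+\frac{r^2}{2\lambda}$ be the Moreau envelope.
It is finite and continuous in $a$, nonincreasing in $\lambda$, and tends to $\varphi(a)$ as $\lambda\downarrow0$ \cite[Ch.~12]{BC}.
From the identity $r^2+\lambda e=r^2/2+\lambda(M_\lambda(a)-\gamma)$ we see that
\begin{equation}\label{eq:halve}
  \text{a halving from $\lambda$ implies}\quad M_\lambda(a)-\gamma<\lambda/4.
\end{equation}
The subgradient inequality with $g=(a-\hat a)/\lambda$ gives
\[
  M_{2\lambda}(a)\ge\varphi(\hat a)+\ip g{a-\hat a}-\lambda\norm g^2=\varphi(\hat a).
\]
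A doubling from $\lambda$ requires $\varphi(\hat a)-\gamma>\lambda$, so that $M_{2\lambda}(a)-\gamma>\lambda$.
In terms of the new value of the parameter,
\begin{equation}\label{eq:double}
  \text{a doubling to $\lambda$ implies}\quad M_\lambda(a)-\gamma>\lambda/2.
\end{equation}

Since $\varphi(\bar a)>\bar\gamma$, there are $\lambda_0,\delta>0$ such that $M_\lambda(a^k)-\gamma^k\ge\delta$ for all $\lambda\le\lambda_0$ and all large $k$.
By \eqref{eq:halve}, the parameter stays bounded away from zero.
For $\lambda\ge1$ we have $M_\lambda(a^k)-\gamma^k\le M_1(a^k)-\gamma^k$, which is bounded in $k$.
By \eqref{eq:double}, the parameter also stays bounded above.
It therefore takes finitely many values.

Suppose that only finitely many calls move, so that eventually every call doubles or halves the parameter.
Let $\lambda$ be the largest value taken infinitely often.
It is reached by a doubling and left by a halving infinitely often.
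By \eqref{eq:halve} and \eqref{eq:double}, the sequence $M_\lambda(a^k)-\gamma^k$ is then infinitely often above $\lambda/2$ and infinitely often below $\lambda/4$.
This contradicts its convergence.
\end{proof}

\begin{lemma}\label{lem:link}
Fix $(i,j)\in\mc E$ and a coordinate $s$, and consider the calls of \textsc{Link}$(i,j)$ that use $s$.
\begin{enumerate}[label=(\roman*)]
  \item A call that moves is active for the hyperplane $[w_{ij}]_s=[\xi_{ij}]_s$, with $c=1/4$ in the unweighted norm.
  \item If there are infinitely many calls and their values of $\mu$ converge to a nonzero limit, then infinitely many of them move.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The projection onto the hyperplane shifts each of the two coordinates by $\abs\mu/2$.
The call performs the fraction $2h/\abs\mu\in[1/4,1]$ of this projection.

(ii) Only these calls change $h_{ij,s}$.
A halving from $h$ implies $\abs\mu<2h$, and a doubling to $h$ implies $\abs\mu>4h$.
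As $\abs\mu$ has a positive limit, the mesh size takes finitely many values.
Suppose that only finitely many calls move, and let $h$ be the largest value taken infinitely often.
Then $\abs\mu$ is infinitely often above $4h$ and infinitely often below $2h$, a contradiction.
\end{proof}

\section{Proof of Prop.~\ref{prop:agg}}\label{app:agg}

The inclusions $z_i\in\mc C_i$ hold initially and are preserved by every update.
Consider an event of type $(i,j)$.
If it makes an update, it projects $z$ onto $\mc Z_{ij}$ in the norm \eqref{eq:norm}.
If it does not, then $w_{ij}=\xi_{ij}$ because $\eta=0$, so $z\in\mc Z_{ij}$ and the event is again this projection.

Lemma~\ref{lem:proj}(i) thus applies to the sets $\mc Z_{ij}$, with $c=1$ and with the epochs as blocks.
Together with Lemma~\ref{lem:Z}, it gives the convergence of $x^k$ and $y_i^k$ to a primal-dual solution, and also part (ii).
Conjugation and taking polars preserve both polyhedrality and, by the Tarski--Seidenberg theorem, semialgebraicity.
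The sets $\mc Z_{ij}$ therefore inherit either property from the data, and (iii) follows.

It remains to treat the objective.
Summing the inequalities in \eqref{eq:Ci}, and using antisymmetry of the transfers at the limit, we get
\[
  F(x^k)+\sum_{i\in\mc N}\psi_i(y_i^k)\le\sum_{(i,j)\in\mc E}\tau_{ij}^k\to0.
\]
Lower semicontinuity gives $\liminf_k\sum_i\psi_i(y_i^k)\ge-F^\star$, and hence $\limsup_kF(x^k)\le F^\star$.
It also gives $\liminf_kF(x^k)\ge F(x^\star)=F^\star$.\qed

\section{Proof of Prop.~\ref{prop:work}}\label{app:work}

An update of type $(i,j)$ replaces both $w_{ij}$ and $\xi_{ij}$ by the same vector $w^+$.
Its squared length in the norm \eqref{eq:norm} is at least
\[
  \norm{w^+-w_{ij}}^2+\rho\norm{w^+-\xi_{ij}}^2
  \ge\frac\rho{1+\rho}\norm{w_{ij}-\xi_{ij}}^2>\frac{\rho\,\eta^2}{1+\rho}.
\]
By \eqref{eq:fejer} with $v=\Pi_{\mc Z}(z^0)$, the squared lengths of all updates sum to at most $R^2$.
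So there are at most $U$ updates.
During an epoch without updates, $z$ is constant and satisfies
\begin{equation}\label{eq:tol}
  \norm{w_{ij}-\xi_{ij}}\le\eta\qquad\text{for all }(i,j)\in\mc E,
\end{equation}
after which it never changes.
Either one of the first $U$ epochs is of this kind, or these epochs contain all $U$ possible updates.
In both cases no update occurs later, and the final point satisfies \eqref{eq:tol}.

The price parts of $\xi_{ij}$ and $\xi_{ji}$ are equal, so $\norm{y_i-y_j}\le2\eta$.
Their resource parts cancel, so $P\eqdef\sum_{(i,j)\in\mc E}p_{ij}$ has norm at most $\abs{\mc E}\eta$.
By \eqref{eq:Ci} we have $\sum_i(A_ix_i-b_i)-P\in\mc K$, which proves the feasibility bound.

For any $z_i'\in\mc C_i$ and $y\in\mc K^\circ$, the Fenchel--Young inequality and the inclusion in \eqref{eq:Ci} give
\begin{equation}\label{eq:FY}
  f_i(x_i')+\psi_i(y)\ge-\ip y{A_ix_i'-b_i}\ge-\sum_{j\in\mc N_i}\ip y{p_{ij}'}.
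\end{equation}
Let $\bar z\in\mc Z$.
Taking $z_i'=z_i$ and $y=\bar y$ in \eqref{eq:FY} and summing over $i$, we obtain $F(x)-F^\star\ge-\ip{\bar y}P$.
This gives the lower bound.

Next take $z_i'=\bar z_i$ and $y=y_i$, which lies in $\mc K^\circ$ because $\psi_i(y_i)$ is finite.
Combining \eqref{eq:FY} with the inequality in \eqref{eq:Ci} yields
\[
  F(x)-F^\star\le\sum_{(i,j)\in\mc E}\big(\tau_{ij}+\ip{y_i}{\bar p_{ij}}\big)
  =\sum_{(i,j)\in\mc E}\ip{w_{ij}-\xi_{ij}}{(\bar p_{ij},0,1)}.
\]
The equality holds because $\xi_{ji}=J\xi_{ij}$ and $\bar p_{ji}=-\bar p_{ij}$, so the two token terms of each link cancel.
The upper bound now follows from \eqref{eq:tol}.\qed

\section{Proof of Prop.~\ref{prop:dec}}\label{app:dec}

We work in the space of enlarged states and tokens, with the norm \eqref{eq:norm} for $\rho=1$.
The value of a token is the one stored by the endpoint that acted on it last.
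The other endpoint reconstructs this value before it acts.

Consider the finite family that consists of the affine set \eqref{eq:aff} and the three sets in \eqref{eq:sets} for each agent, and of the hyperplane $[w_{ij}]_s=[\xi_{ij}]_s$ for each $(i,j)\in\mc E$ and each $s$.
Deleting the variables $u_i,t_i,\alpha_i,\beta_i$ maps the intersection of this family onto $\mc Z$.
The intersection is therefore nonempty by Lemma~\ref{lem:Z}.

Steps (a) and (b) are projections onto sets of the family.
By Lemmas~\ref{lem:epi}(i) and~\ref{lem:link}(i), every call that moves is active for its set with $c=1/6$.
All other calls change only a parameter $\lambda$ or $h$, which is not part of the point.
Lemma~\ref{lem:proj}(ii) shows that the iterates converge, and that the limit satisfies the affine and conic conditions.

Suppose the limit lies outside one of the epigraph sets or hyperplanes.
Infinitely many calls are made for that set, and by Lemma~\ref{lem:epi}(ii) or~\ref{lem:link}(ii) infinitely many of them move.
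Lemma~\ref{lem:proj}(ii) then places the limit in that set, a contradiction.
So the limit lies in every set of the family, and Lemma~\ref{lem:Z} completes the proof.\qed

\section{Proof of Prop.~\ref{prop:admm}}\label{app:admm}

Here $\psi_2=\mc I_{\{0\}}$ and $\psi_1=\psi_3=\psi_4=0$.
Thus $y_2=0$, $4\rho y_1=\frac23(\zeta_{12}+\zeta_{13}+\zeta_{14})$, and $4\rho y_j=2\zeta_{j1}$ for $j=3,4$.
Iteration \eqref{eq:admm} moves each active variable the fraction $\theta$ of the way to its target, and the targets are
\[
  \zeta_{12}\mapsto-\zeta_{21},\qquad
  \zeta_{1j}\mapsto\zeta_{j1}\ \ (j=3,4),\qquad
  \zeta_{j1}\mapsto\tfrac23(\zeta_{12}+\zeta_{13}+\zeta_{14})-\zeta_{1j}\ \ (j=2,3,4).
\]

In the first phase $\zeta_{12}$ and $\zeta_{21}$ are fixed.
On the variables $(\zeta_{13},\zeta_{14},\zeta_{31},\zeta_{41})$, the linear part of the target map is
\[
  \begin{bmatrix}0&I\\B&0\end{bmatrix},\qquad
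  B=\frac13\begin{bmatrix}-1&2\\2&-1\end{bmatrix}.
\]
Since $B$ has eigenvalues $1/3$ and $-1$, this matrix has eigenvalues $\pm1/\sqrt3$ and $\pm\mathrm i$.
Each such eigenvalue $\mu$ satisfies $\abs{1-\theta+\theta\mu}<1$.
As $T\to\infty$, the four variables therefore tend to the unique fixed point, at which they all equal $\zeta_{12}$.

In the second phase only $\zeta_{12}$ and $\zeta_{21}$ change, and the linear part of the target map has eigenvalues $\pm1/\sqrt3$.
These two variables tend to the fixed point $\zeta_{12}=-\zeta_{21}=-(\zeta_{13}+\zeta_{14})$.

Order the variables as $(\zeta_{12},\zeta_{21},\zeta_{13},\zeta_{14},\zeta_{31},\zeta_{41})$, and let $Q_T$ be the matrix of one period.
We have shown that $Q_T$ converges, as $T\to\infty$, to the rank-one map
\[
  \zeta\mapsto\zeta_{12}\,v,\qquad v=(-2,2,1,1,1,1),
\]
which has the simple eigenvalue $-2$ with eigenvector $v$.
For large $T$, the matrix $Q_T$ thus has a simple real eigenvalue below $-1$ whose eigenvector has a nonzero $\zeta_{31}$ entry, and its other eigenvalues lie in the open unit disk.
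Unless the initial point lies in the invariant hyperplane belonging to those other eigenvalues, $\abs{y_3}=\abs{\zeta_{31}}/(2\rho)$ grows geometrically with the number of periods.\qed

\end{document}
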